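# Packet Loss Can Steer Adaptive Teleoperators with Closed Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a teleoperator that synchronizes under every bounded delay must also come to rest. For the adaptive controller of Wang, Li, and Jiang, we show that it need not, and that the channel can decide where it goes. We consider gravity-compensated revolute robots in free motion. We assume that the linearized loop of each robot is stable and that the two step responses share no nontrivial invariant subspace, which is automatic for one joint. Suppose also that the dynamic compensation starts at zero and that a tuning condition holds, as in the published UR10 settings. Then suitably timed packet losses, with outages of bounded length, turn any sufficiently small nonzero initial mismatch into motion along any prescribed, sufficiently slow path. The velocities and the synchronization error remain small and tend to zero. With two or more joints, order-preserving delays do the same without the conditions on initialization and tuning. If the assumptions hold at all configurations, together with the original gain condition, the attainable motions are exactly those with square-integrable velocity, up to a vanishing error. Finally, under that gain condition, a modified feedback makes the positions converge in free motion for all bounded delays.

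*Index Terms*—Teleoperators, closed architecture, adaptive control, packet loss, time-varying delay, drift.

## I. Introduction

Robustness to communication delay has been a central concern in bilateral teleoperation since the introduction of scattering and wave variables [1], [2]. Later designs made position synchronization an explicit objective (see, e.g., [3], [4], [5]), and the adaptive controller in [6] achieves it without knowing a bound on the delay or its rate. Industrial robots add a further difficulty, since they accept only motion commands and execute them through a PID loop with hidden gains [7]. For this closed architecture, Wang, Li, and Jiang [8] give an adaptive controller under which, in free motion, the velocities and the position difference tend to zero for arbitrary bounded time-varying delay.

This guarantee leaves the common position of the robots undetermined. In unforced first-order consensus with delay, the states remain in the convex hull of the initial data [9], [10], so the influence of the channel is limited by the initial mismatch. The controllers in [6] and [8], however, deliberately add a forcing term through which the operator can move the consensus point. In free motion this term is known to be square-integrable, but it is not known to be integrable. Does the teleoperator stop when nobody touches it, and if not, which motions can the channel produce?

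Several harmful effects of a channel are known. Varying delay can make a wave-based master and slave drift apart [11], and an adversarial schedule of stale data can make a linear iteration diverge [12]. Breaking links can hinder consensus [13], delaying packets degrades telesurgery [14], and falsifying transmitted values can alter teleoperated motion without detection [15]. The effect studied here involves no false data, no divergence of the errors, and no loss of synchronization. To our knowledge it has not been described before.

In this paper, we show that the timing of packets can serve as a control input for the common position. Assume that the linearized robots are stable and that their step responses share no nontrivial invariant subspace. Theorem 1 gives one delay bound under which every sufficiently slow path can be imposed, starting from any sufficiently small nonzero mismatch. Packet loss without latency suffices when the dynamic compensation starts at zero and the tuning satisfies a condition met in [8]. For two or more joints, order-preserving delays suffice without these two requirements. Theorem 2 proves the converse restriction: under the gain condition of [8], the velocities are always square-integrable. Together these results characterize the asymptotic free motions when the assumptions hold at all configurations. Theorem 3 removes the drift by two changes to the feedback. All of this is consistent with the synchronization theorem of [8].

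The construction rectifies a small oscillation into net motion, an idea familiar in mechanics [16]. The oscillation is sustained by sampling an overshoot. That a slow real zero causes overshoot is classical for scalar systems [17]; we prove a matrix version for the closed architecture that holds for all inertias and all stabilizing PID gains. The displacement is of first order in the amplitude of the oscillation, whereas the adaptation is of second order. Amplitudes that are square-summable but not summable therefore give unlimited travel with almost no adaptation.

## II. Dynamics of the Adaptively Controlled Teleoperator

Let $i=1,2$ index the master and slave, and put $j=3-i$ and $\partial=d/dt$. With gravity compensated, the robots obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=-P_i(\partial)\eta_i+\tau_i. \tag{1}$$

Here $q_i\in\mathbb R^m$ is the joint position, $q_{c,i}$ is the position command, $\eta_i=\int_0^t(q_i-q_{c,i})\,d\sigma$, and

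$$P_i(p)=K_{D,i}p^2+K_{P,i}p+K_{I,i}$$

has diagonal positive definite coefficients. Free motion means that the external torques $\tau_i$ vanish. We use the standard properties of revolute robots.

*Property 1:* $M_i$ is smooth, symmetric positive definite, and $2\pi$-periodic in each coordinate.

*Property 2:* $C_i$ is smooth, periodic in $q_i$, and linear in $\dot q_i$, and $\dot M_i=C_i+C_i^T$.

*Property 3:* $M_i\dot\zeta+C_i\zeta=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ with $\vartheta_i$ constant. The regressor $Y_i$ is smooth and periodic in $q_i$, and it is the sum of a term linear in $\dot\zeta$ and a term bilinear in $(\dot q_i,\zeta)$.

Robot $i$ transmits $y_i=q_i+\dot q_i/\alpha$ and receives $u_i=y_j(t-T_j(t))$. Delays are nonnegative, bounded, and piecewise continuous, and delayed signals equal their initial values at negative times. Omitting the index $i$, the adaptive controller of [8, Sec. IV] uses

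$$\begin{gathered}e=\int_0^t(q-z)\,d\sigma,\qquad d=\int_0^t(q_c-z)\,d\sigma=e-\eta,\\ s=\ddot e+\gamma\dot e+\gamma^*e,\qquad \zeta=\dot q-s,\qquad v=\Lambda_D\ddot e+\Lambda_P\dot e+\Lambda_Ie,\end{gathered} \tag{2}$$

and is given by

$$\ddot z=-\alpha\dot q-\lambda\alpha(y-u)+v, \tag{3}$$

$$\dot q_c=\dot z-\mathrm{diag}[\hat w_P]\dot d-\mathrm{diag}[\hat w_I]d+\mathrm{diag}[\hat w]Y\hat\vartheta, \tag{4}$$

$$\begin{aligned}\dot{\hat\vartheta}&=-\Gamma Y^Ts,&\dot{\hat w}&=-\Gamma_w\mathrm{diag}[Y\hat\vartheta]s,\\ \dot{\hat w}_P&=\Gamma_P\mathrm{diag}[\dot d]s,&\dot{\hat w}_I&=\Gamma_I\mathrm{diag}[d]s.\end{aligned} \tag{5}$$

The scalar design constants are positive. The design matrices are symmetric positive definite, and all except $\Gamma$ are diagonal. The vectors $\hat w,\hat w_P,\hat w_I$ estimate the diagonals $w,w_P,w_I$ of $K_D^{-1}$, $K_D^{-1}K_P$, $K_D^{-1}K_I$. We collect all estimates of both robots in $\hat\theta$, with initial value $\hat\theta^0$. The gain condition of [8] is that, entrywise and for both robots,

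$$w_I\le\gamma^*<w_I+\gamma w_P. \tag{6}$$

The next lemma is due to [8]. We recall the argument because we need the fact that it does not use (3).

*Lemma 1:* Let (6) hold and consider free motion, with $\ddot z$ generated in any way. On the interval of existence, $\hat\theta\in\mathcal L_\infty$ and $e,\dot e,\ddot e\in\mathcal L_2\cap\mathcal L_\infty$. The bounds depend only on the robots, the design constants, and the initial state. Moreover, $\eta$ and $\dot\eta$ are outputs of stable proper linear filters driven by $M\dot q$ and $C^T\dot q$.

*Proof:* Let $V$ be $\frac12s^TMs$ plus half the sum of the quadratic forms of the four estimation errors, with weights $\Gamma^{-1}$, $K_D\Gamma_w^{-1}$, $K_D\Gamma_P^{-1}$, $K_D\Gamma_I^{-1}$. Equations (1), (4), and (5) give $\dot V=-s^TP(\partial)e$. For each joint,

$$s(\ddot e+w_P\dot e+w_Ie)=(\ddot e+w_Ie)^2+(\gamma w_P-\gamma^*+w_I)\dot e^2+w_I(\gamma^*-w_I)e^2+\dot U,$$

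where

$$U=\tfrac12(w_P+\gamma)\dot e^2+(\gamma^*-w_I)e\dot e+\tfrac12(\gamma w_I+\gamma^*w_P)e^2.$$

By (6), $(\gamma^*-w_I)^2\le\gamma w_P\gamma^*$, so $U\ge0$. Hence $s$ and $\hat\theta$ are bounded, and $\ddot e+\dot e+w_Ie\in\mathcal L_2$. Inverting the corresponding Hurwitz polynomials gives the claims about $e$. The last claim follows from $P(\partial)\eta=-\partial(M\dot q)+C^T\dot q$. ∎

We consider two kinds of channel behavior. In both, a packet carries the sender's output at the instant of sending, and the receiver holds the last value delivered. In a *loss pattern*, each packet is delivered at once or lost. In an *order-preserving pattern*, packets may also wait, but those delivered on each link arrive in the order of sending. The patterns constructed below give bounded sawtooth delays, which belong to the class admitted in [8].

## III. Step Responses of the Linearized Teleoperator

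Let $x_i=(q_i,\dot q_i,e_i,\dot e_i,\ddot e_i,d_i,\dot d_i)$, write $y_i=Hx_i$, and let $Ec=(c,0,\dots,0)$ be the state of rest at $c\in\mathbb R^m$. In free motion, (1)–(5) take the smooth form

$$\dot x_i=F_i(x_i,u_i,\hat\theta),\qquad \dot{\hat\theta}=F^*(x_1,x_2,u_1,u_2,\hat\theta).$$

At $x_i=Ec$, $u_i=c$, the fields $F_i$ vanish and $F^*$ vanishes to second order, for all $c$ and $\hat\theta$.

Let $\dot x_i=A_ix_i+B_iu_i$ be the linearization at $(c,\hat\theta^0)$, in deviation variables. Then $A_iE+B_i=0$. A linearized robot that starts at rest at $a$ and receives the constant $b$ therefore has output

$$y_i(t)=b+R_i(t)(a-b),\qquad R_i(t)=H\exp(A_it)E,\qquad R_i(0)=I. \tag{7}$$

The Laplace transform of $R_i$ is $[I-G_i(p)]/p$, where $G_i$ is the transfer matrix from $u_i$ to $y_i$. Let $\Sigma$ be the set of finite products of the matrices $R_1(t)$ and $R_2(t)$, $t\ge0$. Our conditions at the configuration $c$ are as follows.

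- **(C1)** $A_1$ and $A_2$ are Hurwitz.
- **(C2)** The only subspaces invariant under all of $\Sigma$ are $\{0\}$ and $\mathbb R^m$.

Condition (C1) concerns each robot alone with a constant received signal. Condition (C2) is automatic for $m=1$.

With $L_i(p)=p^3I+\Lambda_{D,i}p^2+\Lambda_{P,i}p+\Lambda_{I,i}$, equation (3) is equivalent to

$$\dot y_i=-\lambda(y_i-u_i)+\alpha^{-1}L_i(\partial)e_i. \tag{8}$$

If $\hat w_i(0)=0$, the linearized equation for $d_i$ is autonomous. Setting $d_i=0$ in (1) and using (8), we obtain

$$G_i=\lambda\,[M_i(c)+(p+\lambda)Z_i]^{-1}Z_i,\qquad Z_i(p)=\frac{p+\alpha}{p^2}P_i(p)L_i(p)^{-1}. \tag{9}$$

*Proposition 1:* Let $\hat w_i(0)=0$, and let $\hat w_{P,i}(0)$ and $\hat w_{I,i}(0)$ have positive entries, $i=1,2$.

1. If the PID gains are multiplied by a sufficiently large common factor, (C1) holds at every $c$.
2. Suppose that, for one robot, no two diagonal entries of $Z_i$ are proportional as functions of $p$. Join joints $k$ and $l$ if the $(k,l)$ entry of $M_1(c)$ or $M_2(c)$ is nonzero. If the resulting graph is connected, (C2) holds at $c$.

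*Proof:* The equation for $d_i$ is exponentially stable. Replace $P_i$ by $gP_i$, and let $p$ be one of the remaining eigenvalues, with $\mathrm{Re}\,p\ge0$. By (1) and (8), the matrix $gI+pQ(p)M_i(c)$ is singular, where

$$Q(p)=\frac{pL_i(p)P_i(p)^{-1}}{(p+\lambda)(p+\alpha)}.$$

Thus $-g/p$ is an eigenvalue of $Q(p)M_i(c)$ with nonpositive real part. Since $Q$ is bounded on the closed right half-plane, $g\to\infty$ forces $|p|\to\infty$, and then $Q(p)\to K_{D,i}^{-1}$. The eigenvalues of $K_{D,i}^{-1}M_i(c)$ are positive, uniformly in $c$. This is a contradiction for large $g$.

For the second part, let $\mathcal V$ be invariant under $\Sigma$. For large real $p$ it is invariant under $\lambda G_i^{-1}=(p+\lambda)I+Z_i^{-1}M_i$, so $M_i\mathcal V=Z_i(p)\mathcal V$. Hence it is invariant under the diagonal matrices $Z_i(p')^{-1}Z_i(p)$. One of these has distinct diagonal entries, so $\mathcal V$ is a coordinate subspace. Then $M_i\mathcal V=\mathcal V$ for both $i$, and connectedness leaves only $\{0\}$ and $\mathbb R^m$. ∎

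*Remark 1:* The conditions can also hold for arbitrarily accurate estimates. The last argument excludes complex invariant subspaces as well. By Burnside's theorem [18], the matrices $HA_i^kE$ then generate the full matrix algebra, which is witnessed by a nonzero determinant that is polynomial in $\hat\theta^0$. Under the hypotheses on $Z_i$ and $M_i$ in part 2, (C2) thus holds near $c$ for each $\hat\theta^0$ outside a proper algebraic set. Under (6), (C1) holds at, and hence near, the true parameters. Indeed, there $M\dot s=-P(\partial)e$, so $e$ decays by the computation in Lemma 1, $y$ and $q$ decay by (8), and $d$ decays by (1).

We next establish two forms of overshoot. The first uses the tuning condition

$$\alpha<\lambda,\qquad L_i(p)\text{ is positive definite for }p\in[-\alpha,0],\quad i=1,2. \tag{10}$$

The UR10 settings in [8] are $\alpha=1.5$, $\lambda=20$, $L(p)=(p+5)^3I$, and $\hat w(0)=0$, and they satisfy (10).

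*Lemma 2:* If $\hat w_1(0)=\hat w_2(0)=0$ and (C1) and (10) hold, then $\mathrm{tr}[R_1(t)+R_2(t)]<0$ for some $t>0$.

*Proof:* For real $p\in[-\alpha,0)$, list the eigenvalues of the two symmetric matrices $I+(p+\lambda)M_i^{-1/2}Z_iM_i^{-1/2}$ as continuous functions $\pi_1(p),\dots,\pi_{2m}(p)$. They equal $1$ at $p=-\alpha$ and tend to $+\infty$ as $p\uparrow0$. Where none of them vanishes, (9) gives

$$\mathrm{tr}(G_1+G_2)=\frac{\lambda}{p+\lambda}\sum_{k=1}^{2m}\Big(1-\frac1{\pi_k}\Big).$$

If none vanishes on $[-\alpha,0)$, put $p_0=-\alpha$, where this trace is zero. Otherwise let $p^*$ be the largest zero of any $\pi_k$. All $\pi_k$ are positive on $(p^*,0)$, so the trace tends to $-\infty$ as $p\downarrow p^*$. Choose $p_0\in(p^*,0)$ at which it is negative.

In both cases the rational function $\Psi(p)=[2m-\mathrm{tr}(G_1+G_2)]/p$ satisfies $\Psi(p_0)<0$ and has no pole on $[p_0,0)$. It is the Laplace transform of $\mathrm{tr}(R_1+R_2)$, so by (C1) it has no pole on $[0,\infty)$ either.

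For a nonnegative function, the abscissa of convergence of the Laplace transform, if finite, is a singular point of the transform [19, Ch. II, Sec. 5]. If $\mathrm{tr}(R_1+R_2)$ were nonnegative, its Laplace integral would therefore converge at $p_0$ and give $\Psi(p_0)\ge0$, a contradiction. ∎

*Lemma 3:* If $m\ge2$ and (C1) and (C2) hold, then $\mathrm{tr}\,R<0$ for some $R\in\Sigma$.

*Proof:* We first show that

$$\int_0^\infty R_i(t)\,dt=\lambda^{-1}I. \tag{11}$$

The linearization of (4) is $\ddot d+\mathrm{diag}[\hat w_P]\dot d+\mathrm{diag}[\hat w_I]d=N\dot\zeta$ with a constant matrix $N$. If an entry of $\hat w_I$ were zero, the corresponding entry of $\dot d+\mathrm{diag}[\hat w_P]d-N\zeta$ would be conserved, contrary to (C1). Integrating this equation over the transition (7) from rest to rest therefore gives $\int_0^\infty d=0$. Integrating the linearization of (1) then gives $\int_0^\infty e=0$, and integrating (8) gives (11).

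Suppose that all elements of $\Sigma$ have nonnegative trace. The closed convex cone $\mathcal C$ generated by $\Sigma$ is closed under multiplication, and the trace is nonnegative on it. Thus $\mathcal J=\mathcal C\cap(-\mathcal C)$ is an ideal of the algebra $\mathrm{span}\,\Sigma$ on which the trace vanishes. All powers of an element of $\mathcal J$ have zero trace, so every such element is nilpotent.

If $X\in\mathcal J$ and $Xa\ne0$, then (C2) provides $X'\in\mathrm{span}\,\Sigma$ with $X'Xa=a$. This contradicts the nilpotence of $X'X$. Hence $\mathcal J=\{0\}$, and $\mathcal C$ has an extreme ray, spanned by some $X\ne0$.

By (11), $X/\lambda$ is the sum of $\int_0^tR_iX\,d\sigma$ and $\int_t^\infty R_iX\,d\sigma$. Both belong to $\mathcal C$, so both are multiples of $X$. Differentiating, we see that $R_i(t)X$ is a multiple of $X$ for all $i$ and $t$. A nonzero column of $X$ therefore spans an invariant line, contrary to (C2) and $m\ge2$. ∎

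## IV. Steering Through the Communication Channel

*Theorem 1:* Let $\mathcal K\subset\mathbb R^m$ be closed and invariant under translation by $2\pi\mathbb Z^m$, and let (C1) and (C2) hold at all its points. Consider either of the following cases:

- (a) $\hat w_1(0)=\hat w_2(0)=0$, (10) holds, and "pattern" means loss pattern;
- (b) $m\ge2$, and "pattern" means order-preserving pattern.

Then there are constants $h,\epsilon,\beta>0$ with the following property. Let $x_i(0)=Eq_i(0)$ and $0<\rho_0:=|q_1(0)-q_2(0)|\le\epsilon$. Let $r:[0,\infty)\to\mathcal K$ be locally absolutely continuous, with

$$r(0)=\tfrac12[q_1(0)+q_2(0)],\qquad\|\dot r\|_2\le\rho_0/\beta.$$

There is a pattern with $T_1,T_2\le h$ for which the free motion of the nonlinear system (1)–(5) satisfies $x_i-Er\to0$ and

$$\|x_i-Er\|_\infty+\|x_i-Er\|_2\le\beta\rho_0,\qquad\|\hat\theta-\hat\theta^0\|_\infty\le\beta\rho_0^2,\qquad i=1,2.$$

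*Proof:* For a state $(x_1,x_2)$, call $\bar q=(q_1+q_2)/2$ its *midpoint* and $\delta=q_1-q_2$ its *gap*. The *rest pair* $(a,b)$ is the state $(Ea,Eb)$.

*Step 1: Maneuvers of the linearized system.* A *maneuver* is a finite list of instructions of four types: send a packet, deliver a packet, pause for a specified time, and *settle*, which means wait for at least a time $t_s$. It begins with an *exchange*, in which both robots send and both packets are delivered at once. It ends with a settle, and all other packets are lost. Because of the initial exchange, the delays during a maneuver never exceed its duration.

For the linearization at $c$, the final state is a linear function of the initial state. By (C1), this function converges as $t_s\to\infty$ to the *ideal map*, in which each settle replaces $x_i$ by $Eu_i$. The convergence is uniform on $\mathcal K$, which is compact modulo $2\pi\mathbb Z^m$. The ideal map is continuous in $c$, and it sends every state to a rest pair. It commutes with common translations of the robots, so on rest pairs it multiplies the gap by a matrix.

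An exchange followed by a settle is the *swap* $(a,b)\mapsto(b,a)$. Now insert, after the exchange, a pause of length $t$ and the immediate delivery of a new packet from robot 1, from robot 2, or from both. By (7), with $\delta=a-b$ and $R_i=R_i(t)$, the respective results are

$$(b,\ b+R_1\delta),\qquad(a-R_2\delta,\ a),\qquad(a-R_2\delta,\ b+R_1\delta). \tag{12}$$

Combining the first two with swaps and iterating, we realize by loss patterns both

$$(a,b)\mapsto(b+R\delta,\ b)\quad\text{and}\quad(a,b)\mapsto(a,\ a-R\delta),\qquad\text{for every }R\in\Sigma. \tag{13}$$

We claim that some maneuver multiplies the gap by a matrix $D$ with $\mathrm{tr}\,D>m$, and hence with spectral radius greater than one. In case (a), the third map in (12) has $D=I-R_1(t)-R_2(t)$, and Lemma 2 applies.

In case (b), begin with two swaps. Robot 1 sends two packets carrying $a$, receives $b$, settles, and sends a third packet. The queue toward robot 2 is now $(a,a,b)$. More generally, suppose the queue toward robot $i$ is $(a,b+R\delta,b)$ and the opposite queue is empty. Let robot $i$ do the following.

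1. Receive the first packet, settle, and send.
2. Receive the second packet and settle.
3. Receive the third packet, pause for a time $t$, and send.
4. Settle and send.

The opposite queue becomes $(a,\,b+R_i(t)R\delta,\,b)$, and the order of packets has been preserved. Since $R_i(0)=I$, we can reach the queue $(a,b+R\delta,b)$ toward robot 2 for any $R\in\Sigma$. Finally, robot 2 receives $a$, settles, passes $a$ to robot 1, and receives $b+R\delta$. The third packet is dropped, and both robots settle. The result is $(a,b+R\delta)$, so $D=I-R$, and Lemma 3 proves the claim.

*Step 2: Moving the midpoint.* Any nonzero gap $\delta$ can be brought to any prescribed length $g>0$. Indeed, the vectors with bounded orbits under $D$ form a proper subspace, while $\Sigma\delta$ spans $\mathbb R^m$ by (C2). Hence $|D^kR\delta|>g$ for some $k$ and $R\in\Sigma$. By continuity and (C1), $|R_1(t)D^kR\delta|=g$ for some $t$.

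Now take the rest pair with midpoint zero and a unit gap $\delta$, and let $n$ be a unit vector. We claim that some maneuver ideally yields

$$n^T\bar q'>0,\qquad|\delta'|=g, \tag{14}$$

where primes denote final values.

First use (13) to produce a gap $\delta_1$ with $n^T\delta_1\ne0$. Choose $t$ so that $\delta_2=R_1(t)\delta_1$ has length $|n^T\delta_1|/2$. With $R=R_1(t)$, the two maps in (13) give pairs that have the same gap $\delta_2\ne0$ and differ by the translation $\delta_1-\delta_2$. Follow both by the same maneuver, chosen to bring the gap to length $g$. The final midpoints still differ by $\delta_1-\delta_2$, so one of them has $n^T\bar q'\ne0$. If the sign is negative, start with an extra swap. This negates the initial state and hence the final state, which proves (14).

*Step 3: Passage to the nonlinear system.* Call a state *$\nu$-settled* if $\delta\ne0$ and $|x_i-Eq_i|\le\nu|\delta|$ for both $i$. We show that there are positive constants $\nu,\kappa,h,\beta_1,\epsilon_1$ for which the following holds. Suppose the state is $\nu$-settled and

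$$|\delta|\le\epsilon_1,\qquad\mathrm{dist}(\bar q,\mathcal K)\le\epsilon_1,\qquad|\hat\theta-\hat\theta^0|\le\epsilon_1. \tag{15}$$

Then, for each unit vector $n$ and each $g\in\{1/3,3\}$, a maneuver of duration $h$ leads the nonlinear system to a $\nu$-settled state with

$$n^T(\bar q'-\bar q)\ge\kappa|\delta|,\qquad\tfrac23g|\delta|\le|\delta'|\le\tfrac32g|\delta|, \tag{16}$$

and throughout the maneuver

$$|x_i(t)-E\bar q|\le\beta_1|\delta|,\qquad|\dot{\hat\theta}(t)|\le\beta_1|\delta|^2. \tag{17}$$

The data $(c,\delta,n,g)$ of Step 2 range over a set that is compact modulo translation of $c$ by $2\pi\mathbb Z^m$. By continuity, there are finitely many maneuvers and a $\kappa>0$ such that, for all data, one of their ideal maps gives $n^T\bar q'\ge4\kappa$ and $|\delta'|/g\in[0.9,1.1]$.

Choose $\nu$ so small that, from a $\nu$-settled state with the same midpoint and gap, this ideal map gives $n^T\bar q'\ge3\kappa$ and $|\delta'|/g\in[0.8,1.2]$. Its value is still an exact rest pair. We can therefore choose $t_s$ so large that the actual linear maneuver ends in a $\nu/2$-settled state with $n^T\bar q'\ge2\kappa$ and $|\delta'|/g\in[0.7,1.3]$. Fix the settling times, lengthening the last ones so that all these maneuvers have the same duration $h$.

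For the nonlinear system, let $c\in\mathcal K$ be nearest to the initial midpoint $\bar q$, and put $\tilde x_i=(x_i-E\bar q)/|\delta|$ and $\tilde u_i=(u_i-\bar q)/|\delta|$. On bounded sets of these variables, and while $|\hat\theta-\hat\theta^0|\le2\epsilon_1$, Taylor's formula gives, uniformly in $c$,

$$\dot{\tilde x}_i=A_i\tilde x_i+B_i\tilde u_i+O(\epsilon_1),\qquad\dot{\hat\theta}=O(|\delta|^2).$$

Apply Gronwall's inequality between successive instructions. For small $\epsilon_1$, the scaled solution stays within $O(\epsilon_1)$ of the linear solution for the whole duration $h$, and $\hat\theta$ changes by less than $\epsilon_1$. This proves (16) and (17), and the final state is $\nu$-settled. We may take $\beta_1\ge\kappa$.

*Step 4: Following the path.* Define

$$\mu=\frac{\kappa}{36},\quad W=9\beta_1,\quad J_0=\frac{W^2}{4\mu},\quad J=J_0+W+2\mu,\quad\omega=1-\frac{\mu}{J}\in[\tfrac12,1).$$

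Let $r_k=r(kh)$ and $\ell_k=\int_{kh}^{(k+1)h}|\dot r|\,dt$. Taking $\beta\ge\sqrt h/\mu$, we have $\sum_k\ell_k^2\le\mu^2\rho_0^2$. The sequence

$$\rho_k=\max\Big\{\omega^k\rho_0,\ \mu^{-1}\sup_l\omega^{|k-l|}\ell_l\Big\}$$

therefore starts at the given $\rho_0$ and satisfies

$$\rho_k\le\rho_0,\qquad\omega\le\frac{\rho_{k+1}}{\rho_k}\le\frac1\omega,\qquad\ell_k\le\mu\rho_k,\qquad\sum_k\rho_k^2\le\frac{3\rho_0^2}{1-\omega^2}. \tag{18}$$

Let $\bar q_k$ and $\delta_k$ be the midpoint and gap at time $kh$. At that time apply Step 3 with $n$ pointing from $\bar q_k$ to $r_k$, or with any $n$ if these points coincide. Use $g=3$ if $|\delta_k|\le\rho_k$, and $g=1/3$ otherwise. We prove by induction that the state is $\nu$-settled and

$$\tfrac19\rho_k\le|\delta_k|\le9\rho_k,\qquad\Delta_k:=|r_k-\bar q_k|\le J\rho_k. \tag{19}$$

This holds for $k=0$. If it holds up to $k$, then (17) gives

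$$|\hat\theta(kh)-\hat\theta^0|\le81\beta_1h\sum_l\rho_l^2. \tag{20}$$

By (18)–(20), condition (15) holds at time $kh$ provided that $\epsilon$ is small, independently of $k$. Thus Step 3 applies.

By (16) and (18), the ratio $|\delta_k|/\rho_k$ is multiplied by a factor in $[1,9]$ if it is at most one, and by a factor in $[1/9,1]$ otherwise. This preserves the first part of (19).

The midpoint moves by at most $W\rho_k$, and by at least $4\mu\rho_k$ in the direction $n$. If $\Delta_k\ge J_0\rho_k$, then $\Delta_k\ge4\mu\rho_k$ and

$$|r_k-\bar q_{k+1}|^2\le\Delta_k^2-8\mu\rho_k\Delta_k+W^2\rho_k^2\le(\Delta_k-2\mu\rho_k)^2.$$

Otherwise $|r_k-\bar q_{k+1}|\le(J_0+W)\rho_k$. In both cases this distance is at most $(J-2\mu)\rho_k$. Adding $\ell_k$ gives $\Delta_{k+1}\le(J-\mu)\rho_k=\omega J\rho_k\le J\rho_{k+1}$, which completes the induction.

On $[kh,(k+1)h]$ we now have $|x_i-Er|\le(W+J+\mu)\rho_k$. The conclusions follow from (18) and (20) after increasing $\beta$. ∎

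*Remark 2:* A curve of length $\ell$, traversed at constant speed in time $t_1$, has $\|\dot r\|_2=\ell/\sqrt{t_1}$. Thus the channel can lead both robots along any rectifiable curve in $\mathcal K$ that starts at their midpoint, and make them converge to its end. The same $h$ serves for all curves and all sufficiently small nonzero mismatches.

*Remark 3:* The kinematic controller of [8, Theorem 3] is (3) with $q_c=z$. This corresponds to $\hat w=0$ and $d=0$, with the adaptation switched off and any positive $\hat w_P,\hat w_I$. Square-summability is then unnecessary, and in case (a) we may take $\rho_k\equiv\rho_0$. Every path in $\mathcal K$ from the midpoint with $|\dot r|\le\mu\rho_0/h$ is followed within $\beta\rho_0$, while $|\delta_k|\ge\rho_0/9$ for all $k$. Under (C1), (C2), and (10), the square-integrability assumed in that theorem therefore cannot hold for all bounded delays.

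*Remark 4:* The patterns are adversarial. They are computed from the model and the initial state, and they deliver only a few packets in each interval of length $h$. The bound $h$ comes from compactness and is not estimated here. We make no claim about random losses or about the particular delays used in the experiment of [8].

## V. Characterization of the Free Motions

We now show that the square-integrability required in Theorem 1 is necessary. We use a standard contraction property of delayed consensus (cf. [9], [10]).

*Lemma 4:* Consider the scalar system

$$\dot\chi_i=-\lambda[\chi_i-\chi_j(t-T_j)]+f_i,\qquad0\le T_j\le h,\qquad f=(f_1,f_2). \tag{21}$$

Let $\mathcal I(t)$ be the smallest interval containing the values of $\chi_1$ and $\chi_2$ on $[t-h,t]$, and let $\Omega(t)$ be its length. For $t\ge t_0$, each $\chi_i(t)$ lies within $\int_{t_0}^t|f|\,d\sigma$ of $\mathcal I(t_0)$. Moreover, for some $\beta_2,\varsigma>0$ depending only on $\lambda$ and $h$,

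$$\Omega(t)\le\beta_2\exp(-\varsigma t)\,\Omega(0)+\beta_2\int_0^t\exp[-\varsigma(t-\sigma)]\,|f(\sigma)|\,d\sigma. \tag{22}$$

*Proof:* When $\chi_i$ attains the running maximum of both signals, $\dot\chi_i\le f_i$. At the running minimum, $\dot\chi_i\ge f_i$. This gives the first assertion.

Suppose next that $f=0$ and $\Omega(t_0)>0$. After an affine change of variable, $\mathcal I(t_0)=[0,1]$ and $\chi_1(t_0)\ge1/2$. Put $t_1=t_0+2h+1$. Then $\chi_1\ge\kappa_0:=\frac12\exp[-\lambda(2h+1)]$ on $[t_0,t_1]$, and hence $\chi_2\ge\kappa_1:=\kappa_0[1-\exp(-\lambda)]$ on $[t_1-h,t_1]$. For general $f$, superposition and the first assertion give

$$\Omega(t_1)\le(1-\kappa_1)\Omega(t_0)+2\int_{t_0}^{t_1}|f|\,d\sigma.$$

Iterating this inequality, and using the first assertion at intermediate times, yields (22). ∎

*Theorem 2:* Under (6), every free motion of (1)–(5) with bounded delays exists for all time and satisfies $\dot q_1,\dot q_2\in\mathcal L_2$.

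*Proof:* By (3), the vectors $\chi_i=q_i+\dot z_i/\alpha=y_i-\ddot e_i/\alpha$ satisfy (21) componentwise, with

$$\alpha f_i=v_i-\lambda\ddot e_i+\lambda\ddot e_j(t-T_j).$$

We also have

$$\ddot z_i=-\alpha\dot z_i+\alpha(\dot\chi_i-\ddot e_i),\qquad\dot q_i=\dot z_i+\ddot e_i. \tag{23}$$

By Lemma 1, $f$ is bounded. Then (22) bounds $\dot\chi$, (23) bounds $\dot z$, $\ddot z$, and $\dot q$, and Lemma 1 bounds $d$ and $\dot d$. The solution therefore exists for all time.

A varying delay need not preserve $\mathcal L_2$, so the last term of $f_i$ requires an argument. Let $\|\cdot\|$ be the norm of $\mathcal L_2[0,t]$, with the signals of the two robots stacked. Say that a signal is *dominated* if its norm is at most a constant times $1+\|f\|$, uniformly in $t$.

By (22), $\dot\chi$ is dominated. By (23) and Lemma 1, so are $\dot q$, $\ddot z$, $\zeta$, and $\dot\zeta=\ddot z-\gamma\ddot e-\gamma^*\dot e$. Since $\dot q$ is bounded, Lemma 1 shows that $d$ and $\dot d$ are dominated. Since $\hat\theta$ is bounded, (4) gives the same for $\ddot d$, and (1) then gives it for $\ddot q$. Thus $e^{(3)}=\ddot q-\ddot z$ is dominated.

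Let $h$ bound the delays and let $0<\varepsilon\le1$. Comparing a value of $\ddot e_j$ with its average over the preceding interval of length $\varepsilon$ gives

$$|\ddot e_j(t-T_j)|^2\le\int_{t-h-1}^{t}\Big(\frac2\varepsilon|\ddot e_j|^2+2\varepsilon|e_j^{(3)}|^2\Big)d\sigma.$$

Integrating and using Lemma 1, we obtain $\|f\|^2\le\beta_\varepsilon+\beta_3\varepsilon(1+\|f\|^2)$. Both constants are independent of $t$, and $\beta_3$ is independent of $\varepsilon$. For small $\varepsilon$ this gives $f\in\mathcal L_2$, and hence $\dot q\in\mathcal L_2$. ∎

*Corollary 1:* Assume (6) and the hypotheses of Theorem 1 with $\mathcal K=\mathbb R^m$, and fix an initial state as in that theorem. For a function $r:[0,\infty)\to\mathbb R^m$, the following are equivalent.

1. Some bounded delays give $q_1-r\to0$ and $q_2-r\to0$ in free motion.
2. Some pattern with $T_1,T_2\le h$ does so.
3. There is a locally absolutely continuous $\bar r$ with $\dot{\bar r}\in\mathcal L_2$ and $r-\bar r\to0$.

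*Proof:* Statement 2 implies statement 1, and statement 1 implies statement 3 with $\bar r=q_1$, by Theorem 2. Assume statement 3. The Cauchy–Schwarz inequality gives $|\bar r(t)|=o(\sqrt t)$. On $[0,t_1]$, replace $\bar r$ by uniform motion from the initial midpoint $\bar q_0$ to $\bar r(t_1)$. The squared $\mathcal L_2$ norm of the new velocity is

$$\frac{|\bar r(t_1)-\bar q_0|^2}{t_1}+\int_{t_1}^\infty|\dot{\bar r}|^2dt,$$

which tends to zero as $t_1\to\infty$. Theorem 1 applies for large $t_1$ and gives statement 2. ∎

*Remark 5:* In this setting the positions always grow more slowly than $\sqrt t$, while growth like $t^\sigma$ is attainable in every direction for every $\sigma\in(0,1/2)$. By Proposition 1, case (a) of the corollary covers any two one-joint robots with the UR10 settings of [8], gain ratios satisfying (6), and a sufficiently large overall PID gain.

## VI. Position Convergence Using Modified Dynamic Feedback

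The drift is possible because the tracking error forces the consensus dynamics at first order. We make two changes so that it enters only at second order. Each robot transmits $\chi_i=q_i+\dot z_i/\alpha$ in place of $y_i$, and (3) is replaced by

$$\ddot z_i=-\alpha\dot q_i-\lambda\alpha[\chi_i-\chi_j(t-T_j)]+\varphi(v_i),\qquad\varphi(v)=\frac{|v|\,v}{v_0+|v|}. \tag{24}$$

The constant $v_0>0$ is arbitrary, and $|\varphi(v)-v|\le v_0$ for all $v$.

*Theorem 3:* Let (6) hold, and use the controller (2), (4), (5), (24). In free motion, for every initial state and all bounded delays, $\dot q_i\to0$ and the two positions converge to a common finite limit. The quantity $\sup_t|q_i(t)-q_i(0)|$ has a bound that does not depend on the delays. Under constant external torques, every equilibrium at which no entry of $\hat w_{I,1}$ or $\hat w_{I,2}$ vanishes satisfies

$$\Lambda_{I,1}K_{I,1}^{-1}\tau_1=-\Lambda_{I,2}K_{I,2}^{-1}\tau_2. \tag{25}$$

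*Proof:* The vectors $\chi_i$ satisfy (21) with $f_i=\varphi(v_i)/\alpha$. Since $|\varphi(v)|\le|v|^2/v_0$, Lemma 1 gives $f\in\mathcal L_1\cap\mathcal L_\infty$, with bounds independent of the delays. The first assertion of Lemma 4 then bounds $\chi_i$ independently of the delays. The same follows for $q_i$ and $\dot q_i$ from

$$\dot q_i=-\alpha(q_i-\chi_i)+\ddot e_i. \tag{26}$$

By Lemma 1, (24), (4), and (1), the signals $d$, $\dot d$, $\ddot z$, $\ddot d$, and $\ddot q$ are bounded. Hence the solution exists for all time and $e^{(3)}$ is bounded, so $\ddot e\to0$ by Barbalat's lemma.

By (22), $\Omega$ is integrable and tends to zero. Therefore $\dot\chi_i\in\mathcal L_1$, and $\chi_1$ and $\chi_2$ have a common limit. By (26), both positions tend to this limit and both velocities tend to zero.

At an equilibrium, $\dot q_i=0$ and $\dot\zeta_i=0$, so $Y_i=0$ and (4) gives $d_i=0$. Equations (1) and (24) then give $\tau_i=K_{I,i}e_i$ and $\varphi(\Lambda_{I,i}e_i)=\lambda\alpha(q_i-q_j)$. Since $\varphi$ is odd and injective, (25) follows. ∎

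*Remark 6:* Relation (25) is the static torque quasi-reflection of [8]. In particular, no such equilibrium exists when a nonzero torque acts on only one robot. The price of the modification is that a small torque drives the consensus dynamics only at second order. Theorem 3 does not assert stability in contact.

## VII. Conclusion

Synchronization under every bounded delay does not imply that a teleoperator stays near its starting point. For the adaptive controller of [8], under the conditions of Theorem 1, packet timing alone can lead both robots along any sufficiently slow path while the estimates barely change. When those conditions hold globally, together with (6), square-integrability of the velocity is the only restriction on the asymptotic free motion. The modified feedback (24) restores position convergence and preserves the static torque relation. Explicit estimates of the outage length needed for steering, and the behavior under random losses, remain open.
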